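# A short proof of the near optimality of priority sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

M. Szegedy [S1] proved the following conjecture of N. Duffield, C. Lund and M. Thorup [DLT2]: for any $n$ weights and any $2\le k<n$, priority sampling with $k$ samples estimates the total weight with variance at most that of threshold sampling with expected sample size $k-1$. His proof evaluates the variance through a family of integrals. A simple argument was later found for the weaker bound $W^2/(k-1)$, where $W$ is the total weight [DFMSZ], but it does not give the comparison with threshold sampling. We give a short, self-contained proof of the full theorem, using one conditioning argument and linearity of expectation. The idea is to bound the variance of every item in terms of a single random variable, the $k$th largest priority, and then use the fact that the priority sample of size $k-1$ is unbiased.

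## 1 Notations

Throughout, $w_1,\dots,w_n$ are positive weights, $W=\sum_i w_i$, and $k$ is an integer with $2\le k<n$. Remark 1 deals with zero weights and with $k=1$. We write $x_+=\max\{x,0\}$, and $\chi_A$ for the indicator of an event $A$. Sums over $i$ run from $1$ to $n$.

## 2 The priority sampling

Item $i$ receives the priority $q_i=w_i/\alpha_i$, where the $\alpha_i$ are independent and uniform on $(0,1]$. Thus

$$q_i\ge w_i,\qquad \Pr(q_i>t)=\min\{1,w_i/t\}\quad (t>0).$$

Ties have probability zero, and we ignore them. The sample consists of the $k$ items of largest priority. With $q$ denoting the $(k+1)$st largest priority, the estimate of $w_i$ is

$$\hat w_i=\max\{w_i,q\}\,\chi_{q_i>q}.$$

This estimator is due to Duffield, Lund and Thorup [DLT2]. The selection rule is known in statistics as sequential Poisson sampling [O]. It is shown in [DLT2], and again in Section 4 below, that the $\hat w_i$ are unbiased and pairwise uncorrelated. Alon, Duffield, Lund and Thorup [ADLT] bounded the variance of their sum by $O(W^2/k)$ and conjectured the following, which Szegedy proved.

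**Theorem 1** ([S1]). *For $2\le k<n$ we have $\operatorname{Var}\left(\sum_i\hat w_i\right)\le W^2/(k-1)$.*

Daliri, Freire, Musco, Santos and Zhang [DFMSZ] have given a short proof of Theorem 1. Our subject is the stronger theorem of the next section.

## 3 The threshold sampling

Threshold sampling [DLT1] replaces the random $q$ by a constant $\tau>0$:

$$\tilde w_i=\max\{w_i,\tau\}\,\chi_{q_i>\tau}.$$

These estimates are independent, with $E(\tilde w_i)=w_i$ and $E(\tilde w_i^2)=w_i\max\{w_i,\tau\}$. Hence

$$\operatorname{Var}\Big(\sum_i\tilde w_i\Big)=\sum_i w_i(\tau-w_i)_+. \tag{1}$$

The expected sample size is $\sum_i\min\{1,w_i/\tau\}$. It decreases continuously and strictly from $n$ towards $0$ as $\tau$ grows from $\min_i w_i$ to infinity.

**Definition 1.** *From here on, $\tau$ is the unique threshold with expected sample size $k-1$. Equivalently,*

$$(k-1)\,\tau=\sum_i\min\{w_i,\tau\}. \tag{2}$$

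The main theorem of [S1] is:

**Theorem 2** ([S1]). *Let $2\le k<n$. If the $\hat w_i$ come from priority sampling with sample size $k$, and the $\tilde w_i$ from threshold sampling with expected sample size $k-1$, then*

$$\operatorname{Var}\Big(\sum_i\hat w_i\Big)\le \operatorname{Var}\Big(\sum_i\tilde w_i\Big).$$

Theorem 1 follows, since (1) is at most $W\tau$ and (2) gives $\tau\le W/(k-1)$. The two bounds can be far apart. For $k+1$ unit weights, Theorem 1 gives $(k+1)^2/(k-1)$, while Theorem 2 gives $2(k+1)/(k-1)$.

The only earlier proof of Theorem 2 that we know is Szegedy's ([S1], with conference version [S2]). It splits the variance according to the position of $q$ among the weights and integrates each piece by parts. It then rewrites the result in terms of sums of Bernoulli variables, and finishes with a monotonicity lemma and two chains of inequalities. The authors of [DFMSZ] note in their Appendix B that their approach does not recover Theorem 2.

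Two of our three lemmas are adapted from earlier work. Lemma 1 is the conditioning argument of [DLT2, Section 2], called rank conditioning in [CK], with a function of $q$ carried along. Lemma 2 is the argument of [DFMSZ, Claim 4], except that we keep the term discarded there and so obtain an identity. The steps we believe to be new are Lemma 3 and its combination with that identity in Section 7.

**Remark 1.** *The assumptions of Section 1 lose nothing. Both procedures estimate a zero weight by $0$. If more than $k$ weights are positive, the zero weights can be deleted without affecting either procedure. Otherwise $q=0$, and priority sampling has variance $0$. For $k=1$ no finite threshold has expected sample size $k-1$, so there is no finite bound to prove.*

## 4 Conditioning

The following lemma and its proof are valid for sample size $1$ as well.

**Lemma 1.** *Let $I$ be a set of items with $1\le |I|\le k$, and let $t_I$ be the $(k+1-|I|)$th largest priority outside $I$. For every measurable $f\ge0$,*

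$$E\Big(f(q)\prod_{i\in I}\hat w_i\Big)=E\big(f(t_I)\big)\prod_{i\in I}w_i.$$

**Proof:** If $q_i>t_I$ for all $i\in I$, then exactly $k$ priorities exceed $t_I$, so $q=t_I$ and all of $I$ is sampled. Otherwise the item of lowest priority in $I$ is beaten by $|I|-1$ items in $I$ and by at least $k+1-|I|$ items outside $I$, so it is not sampled. In both cases

$$f(q)\prod_{i\in I}\hat w_i=f(t_I)\prod_{i\in I}\max\{w_i,t_I\}\,\chi_{q_i>t_I}.$$

Condition on the priorities outside $I$. This fixes $t_I$. The factors of the last product are then independent, and factor $i$ has mean $\max\{w_i,t_I\}\min\{1,w_i/t_I\}=w_i$. ∎

Taking $f=1$ and $|I|=1,2$ gives $E(\hat w_i)=w_i$, and $E(\hat w_i\hat w_j)=w_iw_j$ for $i\ne j$. Therefore

$$\operatorname{Var}\Big(\sum_i\hat w_i\Big)=\sum_i\operatorname{Var}(\hat w_i). \tag{3}$$

**Definition 2.** *Let $Q$ be the $k$th largest of all $n$ priorities.*

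Deleting an item cannot raise the $k$th largest priority, so $t_{\{j\}}\le Q$. Lemma 1 with $I=\{j\}$ now gives:

**Consequence 1.** *If $f\ge0$ is non-decreasing, then $E\big(\hat w_jf(q)\big)\le w_j\,E\big(f(Q)\big)$ for every $j$.*

## 5 The $k$th largest priority

On average, $Q$ satisfies the equation (2) that defines $\tau$.

**Lemma 2.** $\displaystyle (k-1)\,E(Q)=\sum_iE\big(\min\{w_i,Q\}\big).$ *In particular, $E(Q)$ is finite.*

**Proof:** Consider priority sampling with sample size $k-1$, in which $Q$ plays the role of $q$. A sampled item has estimate $Q+(w_i-Q)_+$. An unsampled item has $w_i\le q_i\le Q$, and hence $(w_i-Q)_+=0$. So the estimates add up to

$$(k-1)Q+\sum_i(w_i-Q)_+=(k-1)Q+W-\sum_i\min\{w_i,Q\}.$$

By Lemma 1 for sample size $k-1$, this sum has expectation $W$. ∎

## 6 The variance of one item

**Lemma 3.** *For every $i$,*

$$\operatorname{Var}(\hat w_i)\le\min\{w_i,\tau\}\;E\big((Q-w_i)_+\big).$$

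**Proof:** Fix $i$ and put $f(x)=(x-w_i)_+$. The estimate $\hat w_i$ is either $0$ or $w_i+f(q)$, so $\hat w_i^2=w_i\hat w_i+\hat w_if(q)$. Taking expectations and applying Consequence 1,

$$\operatorname{Var}(\hat w_i)=E\big(\hat w_if(q)\big)\le w_i\,E\big(f(Q)\big). \tag{4}$$

It remains to prove the same bound with the factor $\tau$ in place of $w_i$. Let $L=\{j: w_j\le\tau\}$ and $h=n-|L|$. By (2),

$$\sum_{j\in L}w_j=(k-1-h)\,\tau,$$

and in particular $k-h\ge1$. At least $k-h$ of the sampled items lie in $L$, and each has an estimate of at least $q$. Also, $\hat w_i\le q$ whenever $f(q)>0$. Therefore

$$(k-h)\,\hat w_if(q)\le(k-h)\,qf(q)\le\sum_{j\in L}\hat w_jf(q).$$

Take expectations, using the equality in (4) on the left and Consequence 1 on the right:

$$(k-h)\operatorname{Var}(\hat w_i)\le\sum_{j\in L}w_j\,E\big(f(Q)\big)=(k-1-h)\,\tau\,E\big(f(Q)\big).$$

Dividing by $k-h$ gives $\operatorname{Var}(\hat w_i)\le\tau\,E(f(Q))$. ∎

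## 7 Proof of Theorem 2

Put $u_i=\min\{w_i,\tau\}$ and $m_i=E(\min\{w_i,Q\})$. Equation (2) and Lemma 2 give

$$E(Q)\sum_iu_i=(k-1)\,\tau\,E(Q)=\tau\sum_im_i. \tag{5}$$

Since $(Q-w_i)_+=Q-\min\{w_i,Q\}$, we obtain

$$
\begin{aligned}
\operatorname{Var}\Big(\sum_i\hat w_i\Big)
&\le\sum_iu_i\,\big(E(Q)-m_i\big) &&\text{by (3) and Lemma 3}\\
&=\sum_i(\tau-u_i)\,m_i &&\text{by (5)}\\
&\le\sum_i(\tau-w_i)_+\,w_i &&\text{since } \tau-u_i=(\tau-w_i)_+ \text{ and } m_i\le w_i\\
&=\operatorname{Var}\Big(\sum_i\tilde w_i\Big) &&\text{by (1).}
\end{aligned}
$$

This proves Theorem 2. ∎

## References

[ADLT] N. Alon, N. Duffield, C. Lund, M. Thorup: Estimating arbitrary subset sums with few probes. PODS 2005: 317–325.

[CK] E. Cohen, H. Kaplan: Sketch-based estimation of subpopulation-weight. arXiv:0802.3448, 2008.

[DFMSZ] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang: Simple analysis of priority sampling. SOSA 2024. Numbering follows arXiv:2308.05907.

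[DLT1] N. Duffield, C. Lund, M. Thorup: Learn more, sample less: control of volume and variance in network measurement. IEEE Transactions on Information Theory 51(5): 1756–1775, 2005.

[DLT2] N. Duffield, C. Lund, M. Thorup: Priority sampling for estimation of arbitrary subset sums. Journal of the ACM 54(6), 2007. Numbering follows arXiv:cs/0509026.

[O] E. Ohlsson: Sequential Poisson sampling. Journal of Official Statistics 14(2), 1998.

[S1] M. Szegedy: Near optimality of the priority sampling procedure. Electronic Colloquium on Computational Complexity, Report TR05-001, 2005.

[S2] M. Szegedy: The DLT priority sampling is essentially optimal. STOC 2006: 150–158.
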